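# THE PRICE OF AN UNKNOWN VARIANCE IN CONFIDENCE INTERVALS FOR A SMOOTH CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A periodic function $g$ is observed at $n$ equally spaced points with independent $N(0,\sigma^2)$ errors. In the simulations of Wahba (1981), spline confidence intervals were reliable when $\sigma$ was supplied, but deteriorated at low noise levels when it was estimated. We determine what any method must pay for not knowing $\sigma$.

Intervals are required to have average coverage $1-\alpha$ for all $\sigma>0$ and all $g$ with $\int (g^{(m)})^2\le B$. They are judged by their expected average length at a fixed $g_0$ with $2m+1$ square integrable derivatives and roughness less than $B$. Let $\tau_n$, which is of order $n^{-m}$, be the standard deviation of the largest white noise that can be added to $g_0$ within the bound $B$. If $\sigma/\tau_n=n^\beta$ with $1/(4r+4)<\beta<1/(4r)$, the least possible length is asymptotic to $L_r\tau_n$. Here $L_r$ is the value of an extremal problem involving the first $2r$ normal moments. The sharp constant is thus a step function of $\beta$ with infinitely many jumps. At the 95% level it is 5.96 on the first step, and it tends to 3.92 as $\beta\to0$. We also find the constant when $\sigma$ and $\tau_n$ are comparable.

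One randomized procedure, which uses only $m$, $B$ and $\alpha$, attains all these bounds. With $\sigma$ known, the length can be of smaller order. For $0<\beta<1/4$ the cross validated intervals are shorter than the bound by a power of $n$. Their coverage tends to zero along a sequence of functions in the class, although the variance estimate remains consistent.

Key words: Spline smoothing, average coverage, unknown variance, lower bounds, moment problems

## 1. INTRODUCTION

Suppose that we observe
$$y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$
where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is unknown. Let $W^k$ be the Sobolev space of functions of period 1 with $k$ square integrable derivatives. We fix an integer $m\ge1$, assume $g\in W^m$, and put $J(g)=\int_0^1(g^{(m)})^2$. Let $z$ be the upper $\alpha/2$ point of the standard normal law. Wahba (1981) proposed the intervals
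$$g_{n,\hat\lambda}(t_i)\pm z\,\hat\sigma\sqrt{a(\hat\lambda)}. \tag{1.2}$$
Here $g_{n,\lambda}$ is the smoothing spline, $A(\lambda)$ is its influence matrix, and $a(\lambda)=n^{-1}\mathrm{Tr}A(\lambda)$. The value $\hat\lambda$ is chosen by generalized cross validation (GCV), and $\hat\sigma^2$ is the residual sum of squares divided by $n(1-a(\hat\lambda))$.

She assessed (1.2) by the fraction of the $n$ true values covered, in the periodic and equally spaced setting (1.1). With the true $\sigma$ in place of $\hat\sigma$, coverage was close to nominal for all her smooth test functions. With $\hat\sigma$ it was sometimes poor when $n$ and $\sigma$ were small. She suggested that a rough idea of $\sigma$ would reveal the failures, raised the possibility of using a $t$ quantile, and asked for a better variance estimate. Our purpose is to find how much any such improvement can achieve.

A *procedure* produces closed intervals $I_1,\dots,I_n$ from $y$, possibly with auxiliary randomization. Its average coverage and average length are
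$$\mathrm{CP}_n(g,\sigma)=\frac1n\sum_i P_{g,\sigma}\{g(t_i)\in I_i\},\qquad \mathrm{AL}_n(g,\sigma)=\frac1n\sum_iE_{g,\sigma}|I_i|.$$
Fix $B>0$. We call the procedure *honest* if
$$\liminf_{n\to\infty}\ \inf_{J(g)\le B,\ \sigma>0}\mathrm{CP}_n(g,\sigma)\ge1-\alpha. \tag{1.3}$$
We ask how short honest intervals can be at a particular $g_0$ with $J(g_0)<B$.

Define the matrix $K$ by $x'Kx=\min\{J(g):g(t_i)=x_i,\ 1\le i\le n\}$. For a sequence of noise levels $\sigma_n$, put
$$\tau_n^2=\frac{B-J(g_0)}{\mathrm{Tr}\,K},\qquad \rho_n=\frac{\sigma_n}{\tau_n}. \tag{1.4}$$
Thus $\tau_n^2$ is the variance of the white noise whose interpolant would use up the remaining roughness. It is of order $n^{-2m}$.

Our results are as follows.

1. For $g_0\in W^{2m+1}$ and $\sigma_n\ge n^{-m-1/4}$, the least average length of honest intervals is asymptotic to the entry in the table below. The constants $L_r$ are defined in Section 2, and the lower bounds are proved in Section 3.

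   | Noise level | Least average length |
   |---|---|
   | $\rho_n\le\sqrt2$ | $z\sigma_n$ |
   | $\sqrt2\le\rho_n\le n^{o(1)}$ | $2z\tau_n(1-\rho_n^{-2})^{1/2}$ |
   | $\rho_n=n^{\beta+o(1)}$, $\frac1{4r+4}<\beta<\frac1{4r}$, $r=1,2,\dots$ | $L_r\tau_n$ |

2. A single randomized procedure attains every entry. If $\sigma$ is known, a length of smaller order is possible throughout the table (Section 4).

3. If $g_0\in W^{2m+1}$, $\rho_n\to\infty$ and $\rho_n=o(n^{1/4})$, the intervals (1.2) have length $o_P(\tau_n)$. Their coverage tends to zero along a sequence of functions with $J(g)\le B$, while $\hat\sigma/\sigma\to1$ (Section 5).

The steps have a simple source. Variance can be moved from the errors into the curve without changing the variance of the data, so the curve may contain a hidden component of size $\tau_n$. The cumulant of order $2r$ of that component can be measured only when $\sigma_n^{2r}/\sqrt n$ is small compared with $\tau_n^{2r}$. Each cumulant that can be measured further restricts the hidden component.

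These noise levels are not remote from the original experiment. For $m=2$ one has $\mathrm{Tr}\,K\sim(36\sqrt3-48)n^4$. A normal density with standard deviation .07, similar to the narrower peaks of Wahba's test functions, has roughness about $10^5$. An allowance $B-J(g_0)=10^4$ gives $\tau_{32}\approx.026$, and her values of $\sigma$ ran from .0125 to .2.

Nychka (1988, 1990) gave a frequency interpretation of (1.2), and Wahba and Wang (1995) studied the probability that GCV interpolates. Szabó, van der Vaart and van Zanten (2015) showed that adaptive Bayesian sets can fail at special functions. With known variance, rates for honest confidence balls were obtained by Li (1989) and Robins and van der Vaart (2006), among others. Rates for bands with average coverage were obtained by Cai, Low and Ma (2014).

The closest lower bound is that of Baraud (2004). He showed, up to constants, how uncertainty about the variance enlarges confidence balls. His device of moving Gaussian variance into the mean underlies Theorem 1(a). Moment matching is used for lower bounds by Lepski, Nemirovski and Spokoiny (1999), by Wang, Brown, Cai and Levine (2008) in variance estimation, and by Wu and Yang (2020) for normal mixtures. Armstrong, Kolesár and Plagborg-Møller (2022) obtain average coverage from moment constraints when the sampling variances are known. Confidence regions consisting of the functions whose residuals resemble noise appear in Davies, Kovac and Meise (2009). To our knowledge, the sharp lengths, their simultaneous attainment, and the infinite sequence of transitions are new.

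We do not find the constant at the transition exponents $\beta=1/(4r)$, or for $\beta>1/4$. The procedure of Section 4 serves to prove sharpness and is not proposed for computation.

## 2. THE CONSTANTS $L_r$

For a random closed bounded interval $I$, let $\phi_I(x)=P(x\in I)$, so that $E|I|=\int\phi_I$. We say that $I$ *serves* a class of laws if $\int\phi_I\,d\mu\ge1-\alpha$ for every $\mu$ in the class. Let $\mathcal M_r$ consist of the laws whose moments of orders $1,\dots,2r$ agree with those of $N(0,v)$ for some $v\in[0,1]$. Define
$$L_r=\inf\{E|I|: I\text{ serves }\mathcal M_r\}. \tag{2.1}$$

**Lemma 1.** (a) The sequence $L_r$ is nonincreasing, $L_r>2z$ for every $r$, and $L_r\to2z$.

(b) If $\alpha\le1/3$, then $L_1=4/(3\sqrt\alpha)$. For every $\alpha$, $L_2\le\frac85(3/\alpha)^{1/4}$.

It follows that $L_{r+1}<L_r$ for infinitely many $r$. For $\alpha=.05$ we have $L_1\approx5.96$, $L_2<4.46$ and $2z\approx3.92$.

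**Proof.** (a) Monotonicity is clear. If $\mu_r\in\mathcal M_r$ for each $r$, then by the method of moments every subsequence has a further subsequence converging to some $N(0,v)$, $v\le1$. Hence, for each $\epsilon>0$, the interval $[-z-\epsilon,z+\epsilon]$ serves $\mathcal M_r$ for all large $r$.

Let $f$ be the standard normal density. In $L^2([0,z/2]\cup[z+1,z+2])$, project the indicator of $[0,z/2]$ on the polynomials of degree at most $2r$. Let $\psi$ be the residual, extended by zero. It is bounded and orthogonal to those polynomials, and $\int_0^{z/2}\psi=\int\psi^2>0$.

For small $\theta>0$, $f_\theta=f-\theta\psi$ is the density of a law in $\mathcal M_r$. It is at least $f(z)$ on $[-z,z]$ and at most $f(z)$ elsewhere. Therefore, for $0\le\phi\le1$,
$$\int\phi f_\theta\le1-\alpha-\theta\int\psi^2+f(z)\Big(\int\phi-2z\Big).$$
This gives $L_r\ge2z+\theta\int\psi^2/f(z)$.

(b) The functions $(1-\alpha x^2)_+$ and $(1-\alpha x^4/3)_+$ are of the form $\phi_I$ with $I=[-U,U]$. These intervals serve $\mathcal M_1$ and $\mathcal M_2$ respectively, and integration gives the two upper bounds.

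For the lower bound, let $\mu$ put mass $1-3\alpha$ at zero and spread mass $3\alpha$ uniformly on $[-\alpha^{-1/2},\alpha^{-1/2}]$. Then $\mu\in\mathcal M_1$ and $\mu(I)\le1-3\alpha+\frac32\alpha^{3/2}|I|$. Coverage $1-\alpha$ forces $E|I|\ge4/(3\sqrt\alpha)$. ∎

We need two variants of the class. Let $\mathcal M_r^-$ consist of the symmetric, finitely supported members of $\mathcal M_r$. Let $\mathcal M_r^+$ be defined like $\mathcal M_r$, except that the moment of order $2r$ need only be at most that of $N(0,v)$.

**Lemma 2.** The value (2.1) is unchanged if $\mathcal M_r$ is replaced by $\mathcal M_r^-$ or by $\mathcal M_r^+$.

**Proof.** Let $I$ serve $\mathcal M_r^-$. After multiplying $I$ by an independent random sign, we may assume that $\phi=\phi_I$ is even. We show that $I$ then serves $\mathcal M_r^+$.

Take $\mu\in\mathcal M_r^+$ with parameter $v$. We may assume that $\mu$ is symmetric. We may also assume $v>0$, since otherwise $\mu$ is the point mass at zero.

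There are symmetric laws $\nu$ with the moments of $N(0,v)$ up to order $2r-2$ and an arbitrarily large finite moment of order $2r$. To obtain one, add total mass $TR^{-2r}$ at $\pm R$ to $N(0,v)$. Then restore the moments of orders $0,2,\dots,2r-2$ by adding an even polynomial to the density on $[-1,1]$. For fixed $T$ this correction tends to zero as $R\to\infty$. So the density stays positive, and the increase in the moment of order $2r$ tends to $T$.

Consequently, for any $\epsilon>0$, some mixture $(1-t)\mu+t\nu$ with $0\le t<\epsilon$ lies in $\mathcal M_r$. Under this mixture the mean of the vector $(X^2,X^4,\dots,X^{2r},\phi(X))$ is a finite convex combination of its values. Symmetrizing that combination gives a member of $\mathcal M_r^-$ with the same integral of $\phi$. Thus $\int\phi\,d\mu\ge1-\alpha-\epsilon$. ∎

## 3. A LOWER BOUND FOR THE AVERAGE LENGTH

Put $q_n=\min(1/2,\rho_n^{-2})$.

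**Theorem 1.** Let $g_0\in W^m$ with $J(g_0)<B$, and let $\sigma_n>0$ be any sequence. Every honest procedure satisfies the following.

(a) $\mathrm{AL}_n(g_0,\sigma_n)\ge(2z-o(1))\,\sigma_n\sqrt{q_n(1-q_n)}$.

(b) If $\rho_n/n^{1/(4r+4)}\to\infty$ for an integer $r\ge1$, then $\mathrm{AL}_n(g_0,\sigma_n)\ge(L_r-o(1))\,\tau_n$.

We first collect some facts. Functions will be identified with their vectors of values at the $t_i$. Write a vector as $x_j=\sum_\nu c_\nu e^{2\pi \mathrm i\nu t_j}$, with $-n/2<\nu\le n/2$. Minimizing $J$ within each class of aliased frequencies gives
$$x'Kx=\sum_\nu\kappa_\nu|c_\nu|^2,\qquad \kappa_0=0,\qquad \kappa_\nu^{-1}=\sum_{l\in\mathbb Z}\{2\pi(\nu+ln)\}^{-2m}\quad(\nu\ne0). \tag{3.1}$$
The eigenvalues of $K$ are $\kappa_\nu/n$, and $\kappa_\nu\asymp\nu^{2m}$ with $\kappa_\nu\le(2\pi\nu)^{2m}$. Hence
$$\mathrm{Tr}\,K\asymp n^{2m},\qquad\|K\|\asymp n^{2m-1},\qquad \mathrm{Tr}\,K^2=O(n^{4m-1}). \tag{3.2}$$

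The Hermite polynomials with variance parameter $v$ are defined by
$$\sum_{j\ge0}H_j(x;v)\,\theta^j/j!=\exp(\theta x-v\theta^2/2). \tag{3.3}$$
The letter $Z$ denotes a standard normal variable. Both parts of the theorem rest on

**Lemma 3.** Let $X_1,\dots,X_n$ be independent with a fixed law having mean zero, variance $v\le1$ and finite fourth moment. Let $0<c_n\le(1-\epsilon)\tau_n$ for a fixed $\epsilon>0$, and put $x=g_0+c_nX$. Then $P(x'Kx\le B)\to1$. If the data are generated with this random mean vector and any positive noise level, an honest procedure satisfies
$$\liminf_n\frac1n\sum_iP(x_i\in I_i)\ge1-\alpha. \tag{3.4}$$

**Proof of Lemma.** We have
$$E\,x'Kx=g_0'Kg_0+c_n^2v\,\mathrm{Tr}\,K\le J(g_0)+(1-\epsilon)^2(B-J(g_0))<B.$$
By (3.2), the variance of $x'Kx$ is $O(\tau_n^2\|K\|B+\tau_n^4\mathrm{Tr}\,K^2)=O(1/n)$. When $x'Kx\le B$, the vector $x$ is interpolated by a function with $J\le B$, so (1.3) applies conditionally on $X$. ∎

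**Proof of Theorem 1.** (a) Put $q=(1-\epsilon)^2q_n$. In Lemma 3 take $X_i$ standard normal, $c_n^2=q\sigma_n^2$, and noise variance $(1-q)\sigma_n^2$. The marginal law of $y$ is exactly $P_{g_0,\sigma_n}$. Given $y$, each $x_i$ is normal with variance $d^2=q(1-q)\sigma_n^2$. By concavity of $l\mapsto P(|Z|\le l/2)$,
$$P(x_i\in I_i\mid y,I_i)\le1-\alpha+f(z)(|I_i|/d-2z).$$
Now (3.4) gives $\mathrm{AL}_n(g_0,\sigma_n)\ge(2z-o(1))d$. Let $\epsilon\to0$.

(b) Put $c=(1-\epsilon)\tau_n$. Take $\mu\in\mathcal M_r^-$ with variance $v$. Apply Lemma 3 with $X_i\sim\mu$ and noise variance $\tilde\sigma^2=\sigma_n^2-vc^2$. Let $F$ be the law of $cX_1+\tilde\sigma Z$, and let $G=N(0,\sigma_n^2)$.

The density $dF/dG$ belongs to $L^2(G)$. By (3.3), $E_FH_j(\cdot\,;\sigma_n^2)=c^jEH_j(X_1;v)$. Parseval's identity therefore gives
$$\chi^2(F,G)=\sum_{j\ge1}\frac{\{EH_j(X_1;v)\}^2}{j!}\Big(\frac c{\sigma_n}\Big)^{2j}.$$
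Since $\mu$ is symmetric, it has the normal moments up to order $2r+1$, so the terms with $j\le2r+1$ vanish. On the support of $\mu$ we have $|H_j(x;v)|\le E(|x|+|Z|)^j\le C^j\sqrt{j!}$. Thus
$$\chi^2(F,G)=O(\rho_n^{-4r-4})=o(1/n),$$
and the total variation distance between $F^{n-1}$ and $G^{n-1}$ tends to zero.

Given $X_i$, the law $N(cX_i,\tilde\sigma^2)$ of $y_i-g_0(t_i)$ is also within $o(1)$ of $G$, because $\rho_n\to\infty$. It follows that the joint law of $(X_i,y)$ is within $o(1)$ of $\mu\otimes P_{g_0,\sigma_n}$ in total variation, uniformly in $i$.

Now generate $y$ under $P_{g_0,\sigma_n}$, choose an index $T$ uniformly, and set
$$\tilde I_n=(I_T-g_0(t_T))/c.$$
The law of $\tilde I_n$ does not depend on $\mu$, and $E|\tilde I_n|=\mathrm{AL}_n(g_0,\sigma_n)/c$. By (3.4),
$$\liminf_n\int\phi_{\tilde I_n}\,d\mu\ge1-\alpha\qquad\text{for every }\mu\in\mathcal M_r^-.$$

Suppose $E|\tilde I_n|\to\ell<\infty$ along a subsequence. Pass to a further subsequence on which the pair of endpoints converges in law in $[-\infty,\infty]^2$. Call the limiting interval $I$, replacing it by $\{0\}$ if it contains no real point. Length is lower semicontinuous, so $E|I|\le\ell$. Containing a given real point is a closed condition, so $\phi_I\ge\limsup\phi_{\tilde I_n}$ pointwise. Hence $I$ serves $\mathcal M_r^-$, and Lemma 2 gives $\ell\ge L_r$. Let $\epsilon\to0$. ∎

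We remark that when $\rho_n\to\infty$ the proof uses only noise levels between $(1-o(1))\sigma_n$ and $\sigma_n$. The bounds then remain valid if $\sigma$ is known to within any fixed percentage. Also, the only property of $K$ needed in Lemma 3 is $\|K\|=o(\mathrm{Tr}\,K)$. Theorem 1 therefore holds for any design and any quadratic roughness penalty with that property.

## 4. INTERVALS THAT ATTAIN THE BOUND

**Theorem 2.** There is a randomized procedure, depending only on $m$, $B$ and $\alpha$, with $\mathrm{CP}_n(g,\sigma)\ge1-\alpha$ for all $n$, all $\sigma>0$ and all $g$ with $J(g)\le B$. For every $g_0\in W^{2m+1}$ with $J(g_0)<B$, and every sequence $\sigma_n\ge n^{-m-1/4}$, it has the following properties.

(a) If $\rho_n\le n^{o(1)}$, then $\mathrm{AL}_n(g_0,\sigma_n)\le(2z+o(1))\,\sigma_n\sqrt{q_n(1-q_n)}$.

(b) If $\rho_n\to\infty$ and $\rho_n\le n^{1/(4r)-\delta}$ for an integer $r\ge1$ and some $\delta>0$, then $\mathrm{AL}_n(g_0,\sigma_n)\le(L_r+o(1))\,\tau_n$.

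We first find all the means and variances that could explain the data. We then choose short intervals that work for all of them.

Write $\mathrm{Av}$ for the average of the coordinates of a vector, and $\|x\|_n^2=\mathrm{Av}(x^2)$. Powers and products of vectors are taken coordinatewise. The symbol $\tilde O$ hides powers of $\log n$. Put
$$\delta_n=(3+\log^2n)\exp\{-(\log n)^2/e^2\},$$
which decreases faster than any power of $n$. If $\delta_n>\alpha/2$, we use the whole line. Otherwise $n>20$, and we proceed as follows.

**The set of explanations.** Let $\Pi$ be the orthogonal projection on the frequencies $|\nu|\le\sqrt n$. Its rank is $N=2\lfloor\sqrt n\rfloor+1\le n/2$. Let $Q=\mathrm{Id}-\Pi$. Both projections commute with $K$. For a candidate mean vector $x$ and noise level $\sigma>0$, put
$$\zeta=y-x,\qquad h=Qx,\qquad\xi=Q\zeta,\qquad s^2=\sigma^2(1-N/n).$$
Consider the statistics
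$$S_{jk}=\mathrm{Av}\{h^jH_k(\xi;s^2)\},\qquad j\ge0,\ k\ge1,\ j+k\le\log n,$$
$$T_1=\|\Pi\zeta\|_n^2-\sigma^2N/n,\qquad T_2=\xi'K\xi-\sigma^2\mathrm{Tr}\,QK,\qquad T_3=h'K\xi.$$
When $(x,\sigma)$ is the true pair, each is a polynomial in the errors with mean zero. Their degrees are $k$, 2, 2 and 1.

Let $\mathcal C(y)$ be the set of $(x,\sigma)$ such that $x'Kx\le B$ and each statistic is, in absolute value, at most $(\log n)^d$ times its standard deviation under $(x,\sigma)$. Here $d$ is the degree of the statistic.

A polynomial $S$ of degree $d$ in Gaussian variables satisfies $\|S\|_p\le(p-1)^{d/2}\|S\|_2$ for $p\ge2$ (Janson (1997), Chapter 5). Apply Markov's inequality with $p=1+(\log n)^2/e^2$ to each statistic. This shows that the true pair lies in $\mathcal C(y)$ with probability at least $1-\delta_n$.

The correlation matrix $R=Q/(1-N/n)$ of $\xi$ has norm at most 2. By Schur's inequality, so has each of its entrywise powers. Since $EH_k(\xi_i;s^2)H_k(\xi_l;s^2)=k!s^{2k}R_{il}^k$, we get $\mathrm{Var}\,S_{jk}\le2k!s^{2k}\mathrm{Av}(h^{2j})/n$. Together with (3.2), this shows that for fixed $j,k$ the following bounds hold uniformly in $y$ and over $\mathcal C(y)$:
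$$|S_{jk}|=\tilde O(n^{-1/2})\,s^k\{\mathrm{Av}(h^{2j})\}^{1/2}, \tag{4.1}$$
$$\|\Pi\zeta\|_n^2=O(\sigma^2n^{-1/2}),\qquad |T_2|=\tilde O(\sigma^2n^{2m-1/2}),\qquad|T_3|=\tilde O(\sigma n^{m-1/2}). \tag{4.2}$$
Put $u=Qy=h+\xi$. Then $\|u\|_n^2=\|h\|_n^2+s^2+2S_{11}+S_{02}$, so
$$\|h\|_n^2+s^2=(1+\tilde O(n^{-1/2}))\,\|u\|_n^2. \tag{4.3}$$

**The choice of intervals.** For integers $r,l\ge1$, fix a random interval $I_{r,l}$ such that $E|I_{r,l}|\le L_r+1/l$ and
$$\int P(x\in\mathrm{int}\,I_{r,l})\,\mu(dx)>1-\alpha\qquad\text{for every }\mu\in\mathcal M_r^+. \tag{4.4}$$
To obtain it, start with a nearly optimal interval from Lemma 2. With small probability replace it by $[-\sqrt{2/\alpha},\sqrt{2/\alpha}]$, and then widen it slightly.

A *rule* is a triple $(q,c,I)$, where $q\in[0,1]$ and $c>0$ are rational, and $I$ is either $[-1,1]$ or one of the $I_{r,l}$. The rule reports the intervals
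$$\hat x_i^{\,q}+cI^{(i)},\qquad \hat x^{\,q}=\Pi y+qQy,$$
where the $I^{(i)}$ are independent copies of $I$. Its length is $cE|I|$. Call the rule *safe* at $y$ if
$$\mathrm{Av}\,\phi_I\{(x-\hat x^{\,q})/c\}\ge1-\alpha+\delta_n\qquad\text{for all }(x,\sigma)\in\mathcal C(y).$$
Enumerate the rules. Use the first safe rule whose length is within $e^{-n}$ of the infimum over safe rules. If there is no safe rule, use the whole line.

This choice is measurable. Indeed, $\phi_I$ is upper semicontinuous, so the set of $y$ at which a given rule is unsafe is the projection of a countable union of compact sets. The coverage is at least $(1-\delta_n)(1-\alpha+\delta_n)\ge1-\alpha$, as claimed.

By (4.1)–(4.3), $\|y-x\|_n=O(\|u\|_n)$ uniformly over $\mathcal C(y)$. Chebyshev's inequality with $q=1$ then shows that, for large $n$ and every $y$,
$$\text{the chosen rule has length at most }C\|u\|_n+2e^{-n}. \tag{4.5}$$

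The analysis of the length depends on the following deterministic statement. Put $\omega=\min(\sigma_n,\tau_n)$ and $\gamma_j=EZ^j$.

**Lemma 4.** Let $g_0$ and $\sigma_n$ be as in Theorem 2, and suppose $\sigma_n/\omega\le n^{1/(4r)-\delta}$. Consider any sequence of data vectors $y$ with $(g_0,\sigma_n)\in\mathcal C(y)$, and any sequence $(x,\sigma)\in\mathcal C(y)$. Use the subscript 0 for quantities computed from $(g_0,\sigma_n)$, and put $w=s_0^2-s^2$. Then:

(i) $\|\Pi\zeta\|_n=o(\omega)$, and $-o(1)\le w/\omega^2\le1+o(1)$;

(ii) $\mathrm{Av}(h^j)=\gamma_jw^{j/2}+o(\omega^j)$ for $1\le j\le2r$, the main term being zero for odd $j$;

(iii) $S_{jk}=o(\omega^{j+k})$ for $k\ge1$ and $j+k\le2r$.

**Proof of Lemma.** Let $\hat g_0(\nu)$ be the Fourier coefficients of $g_0$. Since $g_0\in W^{2m+1}$, the Cauchy–Schwarz inequality gives
$$\max_i|h_{0i}|\le\sum_{|\nu|>\sqrt n}|\hat g_0(\nu)|=o(n^{-m-1/4})=o(\omega). \tag{4.6}$$
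The hypothesis implies $\tilde O(\sigma_n^2n^{-1/2})=o(\omega^2)$. Applying (4.3) to both explanations yields
$$\sigma=O(\sigma_n),\qquad\|h\|_n^2=w+o(\omega^2). \tag{4.7}$$
By (4.2), both $\|\Pi\zeta\|_n$ and $\|\Pi\zeta_0\|_n$ are $o(\omega)$. Hence $\|\Pi(x-g_0)\|_n=o(\omega)$.

Next we bound $w$ from above. On the range of $\Pi$, the form $b'Kb$ is at most $(2\pi\sqrt n)^{2m}\|b\|_n^2$. So the roughness of $\Pi(x-g_0)$ tends to zero. By (3.1) and Fatou's lemma, $\liminf(\Pi g_0)'K(\Pi g_0)\ge J(g_0)$. Consequently
$$h'Kh\le B-(\Pi x)'K(\Pi x)\le B-J(g_0)+o(1).$$
Now $u'Ku=h'Kh+\sigma^2\mathrm{Tr}\,QK+T_2+2T_3$, and the same identity holds for the other explanation. In both, the last two terms are $o(1)$, by (4.2) and $\sigma_n=O(n^{-m+1/4-\delta})$. Subtracting gives
$$(\sigma_n^2-\sigma^2)\,\mathrm{Tr}\,QK\le B-J(g_0)+o(1).$$
Since $\mathrm{Tr}\,QK\sim\mathrm{Tr}\,K$, we obtain $w\le(1+o(1))\tau_n^2$. Also $w\le\sigma_n^2$. With (4.7), this proves (i).

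For the rest of the proof take $\omega$ as the unit, and put $M=\mathrm{Av}(h^{2r})$. For $0\le j\le2r$,
$$\{\mathrm{Av}(h^{2j})\}^{1/2}\le n^{(j-r)_+/(2r)}M^{j/(2r)}.$$
This is Jensen's inequality when $j\le r$, and the comparison of $\ell^p$ norms when $j>r$. If $k\ge1$ and $j+k\le2r$, then
$$-\frac12+\frac k{4r}+\frac{(j-r)_+}{2r}\le0.$$
Since $s=O(n^{1/(4r)-\delta})$, (4.1) gives
$$|S_{jk}|=\tilde O(n^{-k\delta})\,M^{j/(2r)}=o(1+M). \tag{4.8}$$

By (3.3), $H_j(h+\xi;s^2)=\sum_k\binom jkh^{j-k}H_k(\xi;s^2)$. Therefore
$$\mathrm{Av}\,H_j(u;s^2)=\mathrm{Av}(h^j)+o(1+M),\qquad1\le j\le2r. \tag{4.9}$$
For the other explanation, (4.6) and (4.9) give $\mathrm{Av}\,H_j(u;s_0^2)=o(1)$ for $1\le j\le2r$. Again by (3.3),
$$H_j(u;s^2)=\sum_{l\text{ even}}\binom jl\gamma_lw^{l/2}H_{j-l}(u;s_0^2).$$
As $w$ is bounded, it follows that
$$\mathrm{Av}(h^j)=\gamma_jw^{j/2}+o(1+M),\qquad1\le j\le2r.$$
The case $j=2r$ shows that $M$ is bounded. This proves (ii), and (4.8) gives (iii). ∎

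**Proof of Theorem 2.** By (4.5), (4.6) and the Cauchy–Schwarz inequality, the event $(g_0,\sigma_n)\notin\mathcal C(y)$ contributes $O(\sigma_n\delta_n^{1/2})=o(\omega)$ to the expected length. It therefore suffices to exhibit a short rule that, for large $n$, is safe at every $y$ with $(g_0,\sigma_n)\in\mathcal C(y)$. We will use the identity
$$x-\hat x^{\,q}=(1-q)h-q\xi-\Pi\zeta. \tag{4.10}$$

For (b), fix $l$ and consider $(0,c_n,I_{r,l})$, with $c_n$ rational and $c_n\sim\tau_n$. Suppose that this rule is unsafe at such a $y$ for infinitely many $n$, and choose a violating pair $(x,\sigma)$ for each of them.

By Lemma 4 and (4.10), along a subsequence the empirical law of $(x-\hat x^{\,0})/c_n$ converges weakly to some $\mu\in\mathcal M_r^+$. Here we use that the moments of $h/c_n$ of order below $2r$ pass to the limit by uniform integrability, and that the moment of order $2r$ is controlled by Fatou's lemma. The integrand in (4.4) is lower semicontinuous. So the lower limit of the coverage exceeds $1-\alpha$, a contradiction. Letting $l\to\infty$ proves (b).

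For (a), we may pass to a subsequence with $\rho_n\to\rho\in[0,\infty]$. If $\rho=\infty$, part (b) applies for every $r$, and $L_r\to2z$ gives the result.

Suppose $\rho<\infty$. Lemma 4 then holds for every $r$, and $\omega\asymp\sigma_n$. Any sequence of explanations has a subsequence on which $w/\sigma_n^2\to\theta$, with $0\le\theta\le\min(1,\rho^{-2})$. By (ii), (iii) and the method of moments, the joint empirical law of $(h_i,\xi_i)/\sigma_n$ converges to $N(0,\theta)\otimes N(0,1-\theta)$. By (4.10), the empirical law of $(x-\hat x^{\,q})/\sigma_n$ converges to a centered normal law with variance
$$(1-q)^2\theta+q^2(1-\theta)=q^2+(1-2q)\theta.$$
At $q=q^*=\min(1/2,\rho^{-2})$, this is at most $q^*(1-q^*)$ for every possible $\theta$.

Given $\epsilon>0$, choose a rational $q$ sufficiently close to $q^*$, and rational $c_n\sim(z+\epsilon)\sigma_n\sqrt{q^*(1-q^*)}$. The same argument by contradiction shows that $(q,c_n,[-1,1])$ is safe for large $n$. Let $\epsilon\to0$. ∎

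We remark that if $\sigma$ is known, $\mathcal C(y)$ may be restricted to that value. Then $w=0$, and (4.7) and (4.10) give $\|x-\Pi y\|_n=o(\omega)$ uniformly over the explanations. By Chebyshev's inequality, the expected length is $o(\min(\sigma_n,\tau_n))$ throughout the range of Theorem 2. Thus, to first order, the whole of each entry in the table is due to ignorance of $\sigma$.

## 5. ON THE RELATION BETWEEN THE BOUND AND THE CROSS VALIDATED INTERVALS

For the periodic smoothing spline, $A(\lambda)=(\mathrm{Id}+n\lambda K)^{-1}$. The GCV estimate $\hat\lambda$ minimizes
$$V(\lambda)=\|(\mathrm{Id}-A(\lambda))y\|_n^2\big/(1-a(\lambda))^2$$
over $[0,\infty]$, the end values being defined by continuity. The variance estimate is $\hat\sigma^2=V(\hat\lambda)(1-a(\hat\lambda))$. Put $\lambda_n=(\sigma_n^2/n)^{2m/(4m+1)}$. Then
$$\lambda_n/\tau_n\asymp(\rho_nn^{-1/4})^{4m/(4m+1)}. \tag{5.1}$$

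**Theorem 3.** Let $g_0\in W^{2m+1}$ with $J(g_0)<B$. Suppose that $\rho_n\to\infty$ and $\rho_n=o(n^{1/4})$.

(a) Under $(g_0,\sigma_n)$, $a(\hat\lambda)\to0$ and $\hat\sigma/\sigma_n\to1$ in probability. The intervals (1.2) have length $O_P(\lambda_n)=o_P(\tau_n)$.

(b) There are $g_n$ with $J(g_n)\le B$, and $\tilde\sigma_n\sim\sigma_n$, under which $a(\hat\lambda)\to0$ and $\hat\sigma/\tilde\sigma_n\to1$ in probability, while the average coverage of (1.2) tends to zero. The same is true if $z$ is replaced by the $t$ quantile on $n(1-a(\hat\lambda))$ degrees of freedom, or by any sequence that is $o(\tau_n/\lambda_n)$.

**Proof.** (a) Use tildes for coordinates in a real orthonormal Fourier basis, and put
$$p_\nu=\frac{\lambda\kappa_\nu}{(1+\lambda\kappa_\nu)(1-a(\lambda))},\qquad D=(\lambda+n^{-2m})^{-1/(2m)}.$$
Then $V(\lambda)=n^{-1}\sum p_\nu^2\tilde y_\nu^2$, the $p_\nu$ have average 1, and $p_0=0$. From $\kappa_\nu\asymp\nu^{2m}$ we obtain, uniformly in $\lambda$,
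$$p_\nu\le C\min\{1,(|\nu|/D)^{2m}\}\quad(\nu\neq0),\qquad na(\lambda)\le C(1+D).$$
So at least a constant multiple of $1+D$ of the $p_\nu$ are below $1/2$. It follows that, for some $c>0$,
$$\frac1n\sum p_\nu^2=1+\frac1n\sum(p_\nu-1)^2\ge1+c\,a(\lambda).$$

Discard from $V$ the terms with $|\nu|\le\sqrt n$, whose weights $p_\nu^2/n$ total $O(n^{-1/2})$. For the remaining terms use
$$\tilde y_\nu^2\ge\sigma_n^2+U_\nu,\qquad U_\nu=\tilde\varepsilon_\nu^2-\sigma_n^2+2\tilde\varepsilon_\nu\tilde g_{0\nu}.$$
The $U_\nu$ are independent with mean zero. By (4.6), their total variance is $O(n\sigma_n^4)$. For every $\lambda$ the weights $p_\nu^2$ are bounded and nondecreasing in $\kappa_\nu$. Summation by parts and Kolmogorov's maximal inequality therefore give, uniformly in $\lambda$,
$$V(\lambda)\ge\sigma_n^2\{1+c\,a(\lambda)-O_P(n^{-1/2})\}. \tag{5.2}$$

Put $b_n=\lambda_n^2/\sigma_n^2=n^{-1}\lambda_n^{-1/(2m)}$. The assumptions give $b_n\to0$, $n^{-1/2}=O(b_n)$ and $a(\lambda_n)=O(b_n)$. Since $\sum\nu^{2m}|\hat g_0(\nu)|<\infty$, (3.1) gives $\|(\mathrm{Id}-A(\lambda_n))g_0\|_n=O(\lambda_n)$. Expanding the square,
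$$\|(\mathrm{Id}-A(\lambda_n))y\|_n^2\le\|\varepsilon\|_n^2+O(\lambda_n^2)+O_P(\sigma_n\lambda_nn^{-1/2}).$$
Hence $V(\lambda_n)\le\sigma_n^2(1+O_P(b_n))$. Comparison with (5.2) yields $a(\hat\lambda)=O_P(b_n)$ and $V(\hat\lambda)/\sigma_n^2\to1$ in probability. The length is therefore $O_P(\sigma_n\sqrt{b_n})=O_P(\lambda_n)$, which is $o_P(\tau_n)$ by (5.1).

(b) Use the Gaussian construction of Theorem 1(a), with $c_n=\tau_n/2$ and $\tilde\sigma_n^2=\sigma_n^2-c_n^2$. The marginal law of the data is $P_{g_0,\sigma_n}$, so the conclusions of (a) hold marginally. Each proposed critical value gives intervals of length $o_P(\tau_n)$.

Given $y$, each $x_i$ is normal with standard deviation asymptotic to $\tau_n/2$. Hence the coverage, averaged over $x$, tends to zero. Choose $\epsilon_n\to0$ so that the event
$$a(\hat\lambda)+|\hat\sigma/\tilde\sigma_n-1|>\epsilon_n$$
has marginal probability tending to zero. The sum of the coverage and the conditional probability of this event, given $x$, then has mean tending to zero. By Lemma 3, this sum tends to zero along some sequence of vectors with $x'Kx\le B$. Take $g_n$ to be their interpolating splines. ∎

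The failure in Theorem 3 differs from the near interpolation seen in Wahba's experiment, since neither $\hat\sigma$ nor the degrees of freedom give warning of it. By Theorem 1, no new variance estimate, critical value or choice of center can make the intervals honest in this range while preserving the order of their length. For $\rho_n=n^\beta$ with $0<\beta<1/4$, the length at $g_0$ must grow by a factor of order at least $n^{m(1-4\beta)/(4m+1)}$.

## REFERENCES

Armstrong, T.B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. Econometrica 90, 2567–2602.

Baraud, Y. (2004). Confidence balls in Gaussian regression. Ann. Statist. 32, 528–551.

Cai, T.T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. J. Amer. Statist. Assoc. 109, 1054–1070.

Davies, P.L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. Ann. Statist. 37, 2597–2625.

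Janson, S. (1997). Gaussian Hilbert Spaces. Cambridge University Press.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. Ann. Statist. 17, 1001–1008.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. J. Amer. Statist. Assoc. 83, 1134–1143.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. Ann. Statist. 18, 415–428.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. Ann. Statist. 34, 229–253.

Szabó, B., van der Vaart, A.W. and van Zanten, J.H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. Ann. Statist. 43, 1391–1428.

Wahba, G. (1981). Bayesian confidence intervals for the cross validated smoothing spline. Technical Report 645, Department of Statistics, University of Wisconsin, Madison. Published version (1983): J. Roy. Statist. Soc. B 45, 133–150.

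Wahba, G. and Wang, Y. (1995). Behavior near zero of the distribution of GCV smoothing parameter estimates. Statist. Probab. Lett. 25, 105–111.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 1981–2007.
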